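\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\def\EXP{{\bf E}}
\def\PROB{{\bf P}}
\def\eps{\varepsilon}
\def\proof{\medskip\par\noindent{\bf Proof.}\ \ }
\newcommand{\proofof}[1]{\medskip\par\noindent{\bf Proof of #1.}\ \ }
\newcommand{\step}[1]{\medskip\par\noindent{\bf Step #1.}\ }
\newcommand{\rem}[1]{\medskip\par\noindent{\bf Remark #1.}\ }
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{Queueing for optimally coupled arrivals and services}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how short a queue can be made by choosing the dependence between its
arrivals and services, when each sequence is i.i.d.\ with a prescribed law
having an exponential moment. All stationary couplings are allowed, including
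anticipating ones. As the spare capacity $\eps$ tends to zero, the least mean
queue length is asymptotic to $(\sigma-\sigma')^2/(2\eps)$ if the standard
deviations differ. It has exact order $\log(1/\eps)$ if the variances agree
but the third moments do not. If three moments agree, and each law has two
atoms or an absolutely continuous part, then it is bounded. In that case an
ergodic coupling makes the queue stable, with an exponential tail, at load
exactly one.
\end{abstract}

\section{Introduction}

By the theorem of Loynes (1962), a queue with load below one is stable
whenever its arrivals and services are jointly stationary and ergodic.
Gy\"orfi and Morvai (2007) revisited this theorem and asked whether stability
brings an exponential tail with it. Their example shows how much harm ergodic
dependence can do. Here we determine how much good it can do. We fix the
arrival process and the service process, each i.i.d., and minimize the queue
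over their joint stationary laws.

Let $\eps$ be the spare capacity. If the pairs (arrival, service) are i.i.d.,
the mean queue length has order $1/\eps$ unless the two coordinates differ by
a constant (Kingman (1962)). With dependence across time there are three
regimes, of orders
\[
1/\eps,\qquad \log(1/\eps),\qquad 1,
\]
according as the two laws agree in exactly one, exactly two, or at least three
leading moments. Exponential moments are assumed throughout, and the last
regime is proved for the regular laws of Definition~\ref{def2}. For such laws
we also treat $\eps=0$. With three equal moments the limit distribution can
have an exponential tail. With only two, its mean truncated at $q$ has optimal
order $\log q$.

The closest earlier work is on strong approximation. Koml\'os, Major and
Tusn\'ady (1975, 1976) keep two random walks with equal means and variances
within $O(\log n)$ of each other for $n$ steps, and our logarithmic upper
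bound follows from this. B\'artfai (1966) showed that this order cannot be
lowered for the \emph{absolute} difference unless the laws coincide. A queue
depends on the \emph{one-sided} maximum of the difference, about which his
theorem says nothing. We prove that this maximum must grow logarithmically if
the third moments differ, and that for regular laws it can be kept finite for
all time if they agree. A vanishing third moment is also assumed by
Bhattacharjee and Goldstein (2016), who use it to obtain the two-sided
logarithmic rate by Stein's method. Optimal stationary couplings for costs
depending on a single time slot are studied by R\"uschendorf and Sei (2012).

\section{Mean queue length}

\subsection{General result}

Let $\mu$ and $\nu$ be laws on the real line with the same mean, such that
$e^{c|x|}$ is integrable under both for some $c>0$. Denote their standard
deviations by $\sigma,\sigma'$ and their third central moments by
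$\kappa,\kappa'$. The positive constants $c,C$ depend on the laws and may
change from line to line.

\begin{definition}
A joining is a stationary sequence $\{(X_i,Y_i)\}_{i\in\mathbb Z}$ such that
$\{X_i\}$ is i.i.d.\ with law $\mu$ and $\{Y_i\}$ is i.i.d.\ with law $\nu$.
\end{definition}

\begin{definition}\label{def2}
A law is regular if some translate of it by a nonzero number is not singular
with respect to it.
\end{definition}

Every law with two atoms, and every law with a nonzero absolutely continuous
part, is regular.

For a joining and $\eps\ge0$ consider the recursion
\[
Q_{n+1}=(Q_n+X_{n+1}-Y_{n+1}-\eps)^+ .
\]
Put
\[
S_n=\sum_{i=0}^{n-1}(X_{-i}-\EXP X_0),\qquad
S'_n=\sum_{i=0}^{n-1}(Y_{-i}-\EXP Y_0).
\]
The queue started empty converges in law to Loynes' variable
\[
Q^\eps=\sup_{n\ge0}\,(S_n-S'_n-\eps n),
\]
which may be infinite if $\eps=0$. Let
\[
M(\eps)=\inf\EXP Q^\eps ,
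\]
the infimum being over all joinings. Almost every ergodic component of a
joining is a joining, so ergodic joinings give the same infimum.

\begin{theorem}\label{thm1}
As $\eps\downarrow0$ the following hold.
\begin{enumerate}
\item[(i)] $\eps M(\eps)\to(\sigma-\sigma')^2/2$.
\item[(ii)] If $\sigma=\sigma'$ and $\kappa\ne\kappa'$, then
$c\log(1/\eps)\le M(\eps)\le C\log(1/\eps)$.
\item[(iii)] If $\sigma=\sigma'$, $\kappa=\kappa'$ and both laws are regular,
then $M(\eps)\le C$.
\end{enumerate}
\end{theorem}

The lower bound in (ii) rests on the next proposition. Its proof gains a
constant at each scale, in the manner of the discrepancy bound of Schmidt
(1972).

\begin{proposition}\label{pro1}
If $\sigma=\sigma'$ and $\kappa\ne\kappa'$, then under every coupling of the
two walks, stationary or not,
\[
\EXP\max_{0\le n\le N}(S_n-S'_n)\ge
\frac{|\kappa-\kappa'|}{8000\,\sigma^2}\log N-C .
\]
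\end{proposition}

\proof
Let ${\cal T}_N$ be the class of functions $T(h_0,\dots,h_N)$ which are
nondecreasing in each coordinate, vanish at zero, and increase by $a$ when $a$
is added to every coordinate. For such a function
$T(h)-T(h')\le\max_n(h_n-h'_n)$. Hence it suffices to bound
\[
D_N=\sup_{T\in{\cal T}_N}\{\EXP T(S)-\EXP T(S')\}
\]
from below. This sequence is nonnegative and nondecreasing.

Take $T\in{\cal T}_N$. For a gap $g\in\{0,N\}$ put
\[
T_1=T(h_0,\dots,h_N),\qquad T_2=T(h_{N+g},\dots,h_{2N+g}).
\]
For either walk,
\[
T_2-T_1=(h_N-T_1)+(h_{N+g}-h_N)+(T_2-h_{N+g})
\]
is a sum of three independent terms. The laws of the outer terms do not depend
on $g$, and by Doob's inequality each has absolute mean at most
$2\sigma\sqrt N$. Let $t=1/(8\sigma\sqrt N)$, and let $\varphi,\psi$ be the
characteristic functions of $S_1,S'_1$ at $t$. The characteristic functions of
$T_2-T_1$ at $t$ under the two walks are then $\varphi^g\gamma$ and
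$\psi^g\gamma'$, where $|\gamma|\ge1/2$. Their difference $a_g$ satisfies
\[
a_N-\psi^Na_0=(\varphi^N-\psi^N)\gamma .
\]
Each $\varphi^j\psi^{N-1-j}$ is within $N\sigma^2t^2/2=1/128$ of $1$, and
$|\varphi-\psi|\sim|\kappa-\kappa'|t^3/6$. So for all large $N$, uniformly in
$T$, one of the two gaps satisfies
\[
|a_g|\ge\frac{|\varphi^N-\psi^N|}4\ge\frac{N|\varphi-\psi|}8
\ge\frac{|\kappa-\kappa'|Nt^3}{56}.
\]
With this gap, $\theta=\arg a_g$ and $f(x)=(\cos(tx-\theta)-\cos\theta)/t$,
define
\[
T^*=\tfrac12\,\{T_1+T_2+f(T_2-T_1)\}.
\]
Since $|f'|\le1$, we have $T^*\in{\cal T}_{3N}$. The walks are centered, so
$T_1$ and $T_2$ have the same mean as $T$. Therefore
\[
\EXP T^*(S)-\EXP T^*(S')=\EXP T(S)-\EXP T(S')+\frac{|a_g|}{2t}.
\]
Thus $D_{3N}\ge D_N+|\kappa-\kappa'|/(7168\sigma^2)$ for large $N$. The claim
follows because $7168\log3<8000$.
\done

We use two classical results. If $S$ is a centered random walk with finite
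step variance $v$, and $K(b)=\EXP\sup_n(S_n-bn)$, then
\begin{equation}\label{king}
K(b)\le\frac v{2b},\qquad \lim_{b\downarrow0}bK(b)=\frac v2
\end{equation}
(Kingman (1962); see Asmussen (2003), Chapter X). If the steps have an
exponential moment, then by Koml\'os, Major and Tusn\'ady (1976) the walk can
be coupled with a Brownian motion $W$ so that
\begin{equation}\label{kmt}
\PROB\Big\{\max_{n\le\ell}|S_n-\sqrt v\,W_n|>C\log\ell+x\Big\}\le Ce^{-cx}.
\end{equation}

\proofof{Theorem~\ref{thm1}}
Part (iii) follows from Theorem~\ref{thm2} below, since $Q^\eps\le Q^0$.

\step1 We prove the lower bounds. For (ii), use
$Q^\eps\ge\max_{n\le N}(S_n-S'_n)-\eps N$ and Proposition~\ref{pro1} with
$N=\lfloor1/\eps\rfloor$.

For (i), the replacement of $(X,Y)$ by $(-Y,-X)$ lets us assume
$\sigma>\sigma'$. For $y>0$,
\[
\sup_n\,(S_n-(1+y)\eps n)\le Q^\eps+\sup_n\,(S'_n-y\eps n).
\]
By (\ref{king}),
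\[
\liminf_{\eps\downarrow0}\eps M(\eps)\ge
\frac{\sigma^2}{2(1+y)}-\frac{\sigma'^2}{2y}.
\]
Now let $y\downarrow\sigma'/(\sigma-\sigma')$.

\step2 We prove the upper bounds. Take any coupling of the first $\ell$ steps
of the walks, and put $D=S_\ell-S'_\ell$ and $B=\max_{n\le\ell}|S_n-S'_n|$.
Concatenating independent copies and applying a uniform random shift gives a
joining. Number the blocks backwards in time, block $0$ containing the origin.
For $0<\gamma<1$,
\[
Q^\eps\le2B_0+\sup_{j\ge0}\Big(\sum_{i=1}^jD_i-(1-\gamma)\eps\ell j\Big)
+\sup_{j\ge0}\,(B_{j+1}-\gamma\eps\ell j).
\]
For $b\ge0$ the last supremum is at most
$b+\sum_{j\ge0}(B_{j+1}-b-\gamma\eps\ell j)^+$. Hence by (\ref{king}),
\[
M(\eps)\le\frac{\EXP D^2}{2(1-\gamma)\eps\ell}+3\EXP B+b
+\frac{\EXP\{((B-b)^+)^2\}}{2\gamma\eps\ell}.
\]
For (i), couple $S_\ell$ and $S'_\ell$ through their quantiles. The central
limit theorem, with convergence of second moments, gives
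$\EXP D^2/\ell\to(\sigma-\sigma')^2$. Multiply by $\eps$ and let, in this
order, $\eps\to0$, $b\to\infty$, $\gamma\to0$ and $\ell\to\infty$.

For (ii), couple both walks to the same Brownian motion by (\ref{kmt}), so
that $\EXP B^2\le C\log^2\ell$. Take $\ell=\lceil\eps^{-2}\rceil$,
$\gamma=1/2$ and $b=0$.
\done

\subsection{Queue length and waiting time examples}

In a discrete time queue, $X_n$ is the number of arrivals in slot $n$ and
$Y_n+\eps$ is the capacity. If $X_n$ is Poisson with mean $1$ and $Y_n$ is
uniform on $\{0,2\}$, then $M(\eps)$ has order $\log(1/\eps)$. If $X_n$ is
binomial$(4,1/2)$ and $Y_n$ is uniform on $\{1,3\}$, then $M(\eps)$ is
bounded.

In the G/G/1 queue, $X_n$ is a service time, $Y_n+\eps$ is an interarrival
time, and $Q^\eps$ is the waiting time. Let $X_n$ be exponential with mean
$1$, and let $Y_n$ take the values $2\mp\sqrt2$ with probabilities
$(2\pm\sqrt2)/4$. Both laws have moments $1,2,6$, so the mean waiting time can
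be kept bounded as the load tends to one.

In all three examples, independent arrivals and services give a mean
asymptotic to $1/\eps$.

\section{Limit distribution at full load}

\subsection{General result}

For $\eps=0$ the stability condition of Loynes fails. A suitable joining can
still produce a limit distribution, and the third moments decide how light its
tail can be.

\begin{theorem}\label{thm2}
Let $\mu$ and $\nu$ be regular, and let $\sigma=\sigma'$.
\begin{enumerate}
\item[(a)] If $\kappa=\kappa'$, there is an ergodic joining with
$\EXP e^{cQ^0}<\infty$.
\item[(b)] If $\kappa\ne\kappa'$, every joining has
$\EXP\min(Q^0,q)\ge c\log q$ for large $q$. Some joining has $Q^0<\infty$
a.s.\ and $\EXP\min(Q^0,q)\le C\log q$ for $q\ge2$.
\end{enumerate}
\end{theorem}

Taking one law Gaussian in (a), and using Proposition~\ref{pro1}, we obtain a
one-sided strong approximation.

\begin{corollary}
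Let $S$ be a random walk whose step law is regular, with mean $0$, variance
$1$, third moment $\kappa$ and an exponential moment. If $\kappa=0$, then $S$
can be coupled with a Brownian motion $W$ so that $\sup_{n\ge0}(S_n-W_n)$ has
an exponential moment. If $\kappa\ne0$, then
$\EXP\max_{n\le N}(S_n-W_n)\ge c\log N$ for large $N$ under every coupling.
\end{corollary}

For $k\in\{2,3\}$ write $\mu\sim_k\nu$ if there is a stationary sequence
$\{(X_i,Y_i,R_i)\}$ such that $\{(X_i,Y_i)\}$ is a joining,
\begin{equation}\label{cob}
X_i-Y_i=R_i-R_{i-1},\qquad R_i\ge0,
\end{equation}
and
\begin{equation}\label{tails}
\EXP\min(R_0,q)=O(\log q)\ \mbox{ if }k=2,\qquad
\EXP e^{cR_0}<\infty\ \mbox{ if }k=3 .
\end{equation}
In this situation $S_n-S'_n=R_0-R_{-n}$, so $Q^0\le R_0$.

The relation is symmetric, by time reversal. It is transitive: make two such
sequences conditionally independent given their common marginal process, and
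add the $R$'s. It is preserved by increasing affine maps, and by convolving
both laws with a common law. It is also preserved by passing to the mixtures
$\alpha\mu+(1-\alpha)\lambda$ and $\alpha\nu+(1-\alpha)\lambda$. To see this,
run the given sequence along an independent Bernoulli$(\alpha)$ set of times.
At the other times keep $R$ constant, and let $X=Y$ be fresh samples from
$\lambda$.

We first treat laws with a special common part. In the \emph{lattice case} let
$\beta$ be the unit mass at $0$. In the \emph{continuous case} let $\beta$ be
the law of the sum of four independent uniform variables on $[0,1]$. Let
$\omega$ be the law of $U+\xi$, where $U$ has law $\beta$ and $\xi$ is an
independent fair $\{0,1\}$ variable.

\begin{proposition}\label{pro2}
Let $k\in\{2,3\}$. Suppose that $\mu$ and $\nu$ have the same first $k$
moments and that $\mu,\nu\ge p\omega$ for some $p>0$. Suppose that $\nu-\mu$
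is carried by $\mathbb Z$ in the lattice case, and by the complement of
$(-4,9)$ in the continuous case. Then $\mu\sim_k\nu$.
\end{proposition}

This is proved in Section~\ref{constr}.

\proofof{Theorem~\ref{thm2}}

\step1 We show that the uniform law $\lambda_0$ on $\{-1,1\}$ satisfies
$\lambda_0\sim_3N(0,1)$.

Let $\lambda'$ give masses $1/8,6/8,1/8$ to $-2,0,2$. The laws
$\lambda_0*\lambda_0$ and $\lambda'*\lambda'$ are symmetric, have variance
$2$, live on $2\mathbb Z$, and charge $0$ and $2$. By the lattice case of
Proposition~\ref{pro2} they are related by $\sim_3$. Split each variable into
two steps by the conditional law given their sum, and randomize the parity of
the time origin. The steps are bounded, so (\ref{cob}) holds at the
intermediate times too, once a constant is added to $R$. Thus
$\lambda_0\sim_3\lambda'$, and so $\lambda_0\sim_3(\lambda_0+\lambda')/2$.

Let $\lambda_j$ be the law of $2^{-j}$ times the sum of $4^j$ independent
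signs. Then $\lambda_1=(\lambda_0+\lambda')/2$. Let $R$ be the variable
belonging to $\lambda_0\sim_3\lambda_1$. Summing (\ref{cob}) over blocks of
length $4^j$ gives $\lambda_j\sim_3\lambda_{j+1}$, with a variable distributed
as $2^{-j}R$. By transitivity and convexity, $\lambda_0\sim_3\lambda_j$ with a
variable $R^{(j)}$ such that $\EXP e^{cR^{(j)}/2}\le\EXP e^{cR}$. A
subsequential weak limit as $j\to\infty$ proves the claim.

\step2 We show that regular laws with the same first $k$ moments are related
by $\sim_k$.

A regular law dominates a nonzero measure and a nontrivial translate of it. So
it has a mixture component which is the convolution of some law with a fair
two-point law. By Step 1 the two-point law may be replaced by a Gaussian law,
which preserves three moments. We may therefore assume that $\mu$ and $\nu$
dominate a positive multiple of Lebesgue measure on $[0,3]$.

Choose an open interval $J\subset(0,1)$ with $\mu(J)+\nu(J)$ small. Define
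$\lambda$ to be $\nu$ on $J$ and $\mu$ elsewhere, plus a cubic polynomial
density on $[2,3]$, chosen so that $\lambda$ and $\mu$ have the same moments
of orders $0,\dots,3$. This correction is small, so $\lambda$ is a probability
law. Now $\lambda=\mu$ on $(1,2)$ and $\lambda=\nu$ on $J$. Map each of these
intervals in turn affinely onto $(-4,9)$. The continuous case of
Proposition~\ref{pro2} gives $\mu\sim_3\lambda\sim_k\nu$.

\step3 Since $Q^0\le R_0$, Step 2 gives the joinings in (a) and (b). In (a) we
pass to an ergodic component on which $\EXP e^{cR_0}<\infty$.

For the lower bound in (b) put
\[
B=\sup_n\,(S_n-\eps n/2)+\sup_n\,(-S'_n-\eps n/2).
\]
Then $Q^\eps\le\min(Q^0,B)$. The exponential martingale inequality gives
$\PROB\{B>x\}\le2e^{-c\eps x}$ for small $\eps$. With $\eps=q^{-1/2}$,
\[
M(\eps)\le\EXP\min(Q^0,q)+\EXP(B-q)^+=\EXP\min(Q^0,q)+o(1),
\]
and Theorem~\ref{thm1}(ii) applies.
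\done

\subsection{The construction}\label{constr}

We deform one product measure into the other by a Markov process which only
moves mass to the left. The total mass passing each point will be $R_i$.
Three familiar devices enter: transport along a path of measures by solving
the continuity equation (Moser (1965)), extraction of a Bernoulli part
(McDonald (1979)), and the telescoping which makes product measures invariant
for asymmetric exclusion (Spitzer (1970)).

\proofof{Proposition~\ref{pro2}}
Put $\delta=(\nu-\mu)/2=\delta^+-\delta^-$. By symmetry and transitivity it is
enough to prove $\mu+\delta\sim_k\mu$. Write $\mu=p\omega+\mu'$, and note that
$\delta^-\le\mu'/2$.

\step1 We define configurations and moves. Take $N$ sites on a cycle, $N$
large. Constants will not depend on $N$. A site is in one of three kinds of
state.
\begin{itemize}
\item A \emph{coin} has an offset $U$, a face $\xi\in\{0,1\}$ and the value
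$U+\xi$. Face $1$ is called heads.
\item An \emph{old} site has a real value $x$.
\item A \emph{new} site has a real value $x$.
\end{itemize}
Old and new sites are called \emph{frozen}. For $0\le t\le1$ let $P_t$ be the
following product law. A site is a coin with probability $p$, with an offset
of law $\beta$ and an independent fair face. The old states carry the measure
$\mu'-t\delta^-$, and the new states carry $t\delta^+$. The values are thus
i.i.d.\ with law $\mu+t\delta$.

Regard $\delta$ as $\delta^+$ on the new states and $-\delta^-$ on the old
ones. Then
\begin{equation}\label{der}
\frac{d}{dt}P_t=\sum_i\delta_i\otimes P_t^{(i)},
\end{equation}
where $\delta_i$ is $\delta$ at site $i$ and $P_t^{(i)}$ is the law of the
other sites. The density $\chi_t$ of $|\delta|$ with respect to the one-site
law is at most $1$ on old states and equals $1/t$ on new states.

A \emph{move} is a change of configuration, together with numbers $d_i\ge0$,
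such that the value at each site $i$ increases by $d_i-d_{i-1}$. We say that
it \emph{lifts} the bond $(i,i+1)$ by $d_i$. Each move will take place in an
arc of the cycle and lift only bonds of that arc. A \emph{flow} is a finite
measure on moves. Its \emph{divergence} is its image under the final
configuration minus its image under the initial one. We shall write
(\ref{der}) as the divergence of a rotation invariant flow plus a small error.

Let $n$ be the largest power of two not exceeding $pN/4$. The letter $m$
denotes powers of two up to $n$, called levels. The part of the $i$-th term of
(\ref{der}) on which fewer than $2n-1$ other sites are coins is put into the
error. In Steps 3--6 we work on the remaining part.

\step2 We describe swaps. Let coin $j$ lie to the left of coin $l$ in an arc.
Changing $(\xi_j,\xi_l)$ from $(0,1)$ to $(1,0)$ lifts the bonds between them
by $1$. If this is done under $P_t$ at a rate $y\ge0$ which does not depend on
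these two faces, the divergence is $y(\xi_j-\xi_l)P_t$.

Let $H_I$ be the number of heads in a set $I$ of coins, and put
$\nabla f(s)=f(s+1)-f(s)$. For $j,l\notin K$,
\[
f(H_{K\cup\{j\}})-f(H_{K\cup\{l\}})=\nabla f(H_K)(\xi_j-\xi_l).
\]
Write $I\preceq J$ if $|I|=|J|$ and $I\setminus J$ lies to the left of
$J\setminus I$. Replacing the coins of $I\setminus J$ by those of
$J\setminus I$ one at a time, we obtain the following rule.
\begin{itemize}
\item[$(*)$] If $f$ is nondecreasing and $I\preceq J$, then
$(f(H_I)-f(H_J))P_t$ is the divergence of a flow of swaps. There is one swap
for each coin of $I\setminus J$, with a rate of the form $\nabla f(H_K)$,
where $|K|=|I|-1$ and $K$ does not depend on the faces.
\end{itemize}

Let $f$ be a function of the number of heads among $\ell$ coins, which belong
to a set of $\ell'$ coins. Write $\bar f(s)$ for its conditional expectation
given $s$ heads in the larger set. This is also the average of $f(H_I)$ over
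the $\ell$-element subsets $I$. Turning a random tail into a head shows that
$\bar f$ inherits monotonicity from $f$, and that
\begin{equation}\label{lip}
\|\nabla\bar f\|_\infty\le\frac\ell{\ell'}\,\|\nabla f\|_\infty .
\end{equation}

\step3 We split each term of (\ref{der}) among the levels. Fix
$0<\eta\le1/100$ with $\int e^{30\eta|x|}\,d|\delta|<\infty$, and put
$x^*=|x|+10$. Consider a frozen site $i$ with value $x$. Its \emph{side} is
the right if it is new and $x>0$, or if it is old and $x\le0$. Otherwise its
side is the left. Coins are counted outwards from $i$ on this side.

We define weights $\pi_m=\pi_{x,m}$, which are functions of the number $s$ of
heads among the first $m-1$ coins. Let
\[
g(y)=\min\{1,(y-1/2-\eta)^+/\eta\}.
\]
For $x>0$ put $\pi_m\equiv1$ if $\eta m<x^*$, and otherwise
\[
\pi_m(s)=\min\{\bar\pi_{m/2}(s),\,g(s/m)\},
\]
where the bar passes from $m/2-1$ to $m-1$ coins. For $x\le0$ interchange
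heads and tails. Put $w_m=\bar\pi_{m/2}-\pi_m\ge0$. For $x>0$ the following
hold, and for $x\le0$ their mirror images hold.
\begin{enumerate}
\item[(W1)] $\pi_m$ is nondecreasing, $\|\nabla\pi_m\|_\infty\le1/(\eta m)$,
and $\|\nabla w_m\|_\infty\le2/(\eta m)$.
\item[(W2)] If $w_m(s)\ne0$, then $x^*\le\eta m$ and $s<(1/2+2\eta)m$.
\item[(W3)] If $x^*\le\eta m/2$, then $w_m\le Cm^{-1/2}$ everywhere, and
$w_m(s)\le e^{-cm}$ for $s\le(1+\eta)m/2$.
\end{enumerate}
Here (W1) follows from (\ref{lip}) by induction, and (W2) from the definition.
For (W3), let $H$ be the number of heads among the first $m/2-1$ coins, given
$s$. It is hypergeometric, and $w_m(s)\le(\EXP g(2H/m)-g(s/m))^+$. The first
bound follows from $\EXP|2H-s|\le C\sqrt m$, and the second from Hoeffding's
inequality for sampling without replacement.

Multiply $\delta_i\otimes P_t^{(i)}$ by the telescoping identity
\begin{equation}\label{split}
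1=\pi_n+\sum_{2\le m\le n}(\pi_{m/2}-\bar\pi_{m/2})+\sum_{2\le m\le n}w_m .
\end{equation}
The term $\pi_n$ goes into the error. By the choice of sides,
${\rm sign}(\delta)\,\pi_{m/2}$ is nondecreasing if the side is the right, and
nonincreasing if it is the left. Apply $(*)$ and average over the subsets
defining $\bar\pi_{m/2}$. It follows that each term of the first sum gives the
divergence of a flow of swaps, with rates $\chi_t|\nabla\pi_{m/2}|$. We call
these the \emph{swaps based at $i$} of level $m$.

\step4 We treat the terms $w_m$ by converting site $i$ into a coin. Start from
the measure $w_m|\delta_i|\otimes P_t^{(i)}$ and modify the configuration at
random, as follows.

First we choose offsets. Let $U_1$ be the offset of the first coin. In the
continuous case write $\beta$ also for its density, so that
$\sum_{z\in\mathbb Z}\beta(y+z)=1$. Give site $i$ a fresh offset $U'_0$ of law
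$\beta$. Replace $U_1$ by a number $U'_1$ congruent to $x+U_1-U'_0$ modulo
$1$, chosen with probability $\beta(U'_1)$. Then
\[
z=x+U_1-U'_0-U'_1
\]
is an integer. Given $x$, a change of variables shows that $U'_0,U'_1$ are
independent with law $\beta$, and that the conditional law of $z$ given them
is
\[
K_v(x,z)=\beta(v+z-x),\qquad v=U'_0+U'_1 .
\]
In the lattice case all offsets vanish, $z=x$, and $K_v(x,\cdot)$ is the unit
mass at $x$. By the support assumption, in both cases $1\le z\le x^*$ if
$x>0$, and $1\le1-z\le x^*$ if $x\le0$.

For every polynomial $f$ of degree at most $k$,
\begin{equation}\label{mom}
\int\delta(dx)\sum_zK_v(x,z)f(z)=0 .
\end{equation}
In the lattice case this is the hypothesis. In the continuous case the Fourier
transform of $\beta$ has zeros of order four at the nonzero multiples of
$2\pi$. By Poisson summation the inner sum equals the corresponding integral
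over $z$, which is a polynomial in $x$ of degree at most $k$. (This is the
reproduction of polynomials by splines, see Schoenberg (1946).)

Next we choose faces. Let $x>0$, let $H$ be the number of heads among the
first $m-1$ coins, and put $s=H+z$. By (W2), $s<(1/2+3\eta)m$. Give site $i$
the face $\xi=1$ with probability $s/m$, and $\xi=0$ otherwise. Then turn
$z-\xi$ uniformly chosen tails among the $m-1$ coins into heads. Given $s$,
the $m$ faces are now uniformly arranged. For $x\le0$ do the same with heads
and tails interchanged and $1-z$ in place of $z$. Again $s=H+z$ heads result.

The sum of all values has not changed. The partial sums, taken outwards from
$i$, have decreased if $x>0$ and increased if $x\le0$, by amounts in
$[0,x^*]$. By the choice of sides, the modification is a move if $i$ is old,
and its reverse is a move if $i$ is new. We call these moves
\emph{conversions based at $i$}. The joint measure of the two configurations
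is their flow.

Let $b_m$ be the binomial$(m,1/2)$ probabilities, and put
$\Gamma_z(s)=b_{m-1}(s-z)/b_m(s)$. We have shown that
$w_m\delta_i\otimes P_t^{(i)}$ is the divergence of the conversion flow plus
\begin{equation}\label{rest}
p^{-1}\,{\bf 1}\{i\mbox{ is a coin}\}\,(F_m^{\rm r}+F_m^{\rm l})\,P_t .
\end{equation}
Here
\[
F_m^{\rm r}(v,s)=\int_{\rm right}\delta(dx)\sum_zK_v(x,z)\,
w_{x,m}(s-z)\,\Gamma_z(s),
\]
the integral being over the frozen states whose side is the right. The
argument $s$ is the number of heads among the $m$ coins starting at $i$ and
going right, and $v$ is the sum of the first two of their offsets. The
function $F_m^{\rm l}$ is defined likewise for the left.

Put $F_m=F_m^{\rm r}+F_m^{\rm l}$ as functions of $(v,s)$. Define $G_1=0$ and
$G_m=\bar G_{m/2}+F_m$, where the bar passes from $m/2$ to $m$ coins with $v$
fixed. After multiplication by the binomial probabilities, each bar becomes
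convolution with $b_{m/2}$. Since $1-\pi_m=(1-\bar\pi_{m/2})+w_m$, induction
gives
\begin{equation}\label{G}
G_m(v,s)=\int_{x^*\le\eta m}\delta(dx)\sum_zK_v(x,z)\,
(1-\pi_{x,m}(s-z))\,\Gamma_z(s).
\end{equation}

\step5 Put $u=s/m-1/2$ and $\Delta_m(s)=|u|+m^{-1/2}$. We show that, uniformly
in $v$,
\begin{equation}\label{est}
|\nabla F_m^{\rm l}|\le\frac Cm\Delta_m^3,\qquad
|\nabla G_m|\le\frac Cm\Delta_m^k,\qquad
|G_m|\le C\Delta_m^3 .
\end{equation}
All these functions vanish unless $m\ge10/\eta$. For $z\ge1$ and
$z\le s\le m$,
\[
\Gamma_z(s)=\frac{2s}m\prod_{j=1}^{z-1}\frac{s-j}{m-s+j},
\]
and for all $z$ we have $\Gamma_z(s)=\Gamma_{1-z}(m-s)$. By (W2),
\begin{equation}\label{gam}
\Gamma_z(s)\le2e^{25\eta x^*}\quad\mbox{whenever }w_{x,m}(s-z)\ne0 .
\end{equation}
Use (W3) for $x^*\le\eta m/2$, and the exponential moment of $|\delta|$ for
larger $x^*$. This gives
\begin{equation}\label{small}
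|F_m^{\rm r}|+|F_m^{\rm l}|\le Ce^{-cm}\quad\mbox{unless }\eta/2<|u|<3\eta .
\end{equation}

For $|u|\le5\eta$ and $x^*\le\eta m$ we can write
$\Gamma_z(s)=\Phi_z(u,1/m)$, where
\[
\Phi_z(u,h)=(1+2u)\exp\sum_{j=1}^{z-1}\log\frac{1+2(u-jh)}{1-2(u-jh)} .
\]
For $z\le0$ the sum means $-\sum_{j=z}^0$. On the rectangle $|u|\le5\eta$,
$0\le h\le\eta/x^*$, the partial derivatives of $\Phi_z$ of order at most four
are bounded by $C(x^*)^8e^{25\eta x^*}$, which is $|\delta|$-integrable. With
(W1) and (\ref{G}) it follows that $m|\nabla F_m^{\rm l}|$ and $m|\nabla G_m|$
are bounded by a constant $C_0$ for $|u|\le4\eta$. For $|u|>4\eta$ use the
recursion for $G_m$, together with (\ref{lip}) and (\ref{small}). We get
\[
m\|\nabla G_m\|_\infty\le
\max\Big\{C_0,\ \frac m2\|\nabla G_{m/2}\|_\infty+Cme^{-cm}\Big\},
\]
so $m\|\nabla G_m\|_\infty\le C$. In view of (\ref{small}), this proves the
first bound in (\ref{est}), and the second for $|u|\ge\eta/2$.

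For $|u|\le\eta$ the weight $\pi_{x,m}(s-z)$ in (\ref{G}) vanishes. The Taylor
coefficient of $u^ah^b$ in $\log\Phi_z$ is a polynomial in $z$ of degree at
most $b+1$. Now $b+1\le a+2b$ when $a+b\ge1$, and $\Phi_z(0,0)=1$. Hence the
coefficient of $u^ah^b$ in $\Phi_z$ is a polynomial in $z$ of degree at most
$a+2b$.

Expand $\partial_u\Phi_z$ at the origin to total degree $k-1$, and integrate
as in (\ref{G}). The terms $u^ah^b$ with $a+2b\le k-1$ have coefficients of
degree at most $k$. By (\ref{mom}) they contribute only the error
$O(e^{-cm})$ due to the restriction $x^*\le\eta m$. The other terms and the
remainder contribute $O((|u|+\sqrt h)^k)$. The mean value theorem now
completes the second bound in (\ref{est}). In the same way, expanding
$\Phi_z(0,h)$ to first order gives $G_m(v,m/2)=O(m^{-2})$. The third bound
follows by summing the second.

\step6 We treat the sum of the terms (\ref{rest}) over $i$ and $m$. It lives
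on configurations with at least $2n$ coins. Number the coins cyclically. Let
$H_{j,m}$ count the heads among coins $j,\dots,j+m-1$, and put
$v_j=U_j+U_{j+1}$. Let $a_m$ and $a'_m$ vanish at $m/2$ and satisfy
\[
\nabla a_m=C\Delta_m^3/m,\qquad \nabla a'_m=C\Delta_m^k/m,
\]
with the constant of (\ref{est}). In the $j$-th term below, the first argument
of $F$ and $G$ is $v_j$ and is omitted. The sum of (\ref{rest}) is
$p^{-1}P_t$ times
\[
\sum_j\sum_{m\le n}\{F_m^{\rm r}(H_{j,m})+F_m^{\rm l}(H_{j+2-m,m})\}
=\sum_j\Big\{G_n(H_{j,n})+\sum_{m\le n}A_{j,m}+\sum_{m<n}B_{j,m}\Big\},
\]
where $m\ge2$ and
\begin{align*}
A_{j,m}&=(F_m^{\rm l}+a_m)(H_{j+2-m,m})-(F_m^{\rm l}+a_m)(H_{j,m}),\\
B_{j,m}&=G_m(H_{j,m})-\bar G_m(H_{j,2m})+a'_m(H_{j,m})-a'_m(H_{j+m,m}).
\end{align*}
Indeed, the terms with $a_m$ and $a'_m$ cancel in the sum over $j$, and
$F_m=G_m-\bar G_{m/2}$. The added terms make $F_m^{\rm l}+a_m$ and $G_m+a'_m$
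nondecreasing, so that moves to the left will suffice.

The terms $G_n$ go into the error. Each $A_{j,m}$ is realized by swaps
according to $(*)$. Further, $B_{j,m}$ is the average of
\[
\{(G_m+a'_m)(H_{j,m})-(G_m+a'_m)(H_I)\}+\{a'_m(H_I)-a'_m(H_{j+m,m})\}
\]
over the $m$-element subsets $I$ of the coins $j,\dots,j+2m-1$. If $k=3$, we
realize it by $(*)$ as well.

If $k=2$, we realize $B=B_{j,m}$ by \emph{long jumps} instead. Condition on
$H_{j,2m}$ and on everything except the faces of these $2m$ coins. Then $B$ is
a nondecreasing function of $H=H_{j,m}$ with mean zero. At rate $B^-/p$,
choose $H'$ from the conditional law of $H$ weighted by $B^+$. Necessarily
$H'>H$. Turn $H'-H$ random tails of the left half into heads, and as many
random heads of the right half into tails. This is a move with lifts at most
$H'-H$, and the divergence of its flow is $p^{-1}BP_t$.

\step7 We define the Markov process. Let $t\ge t_0=N^{-2}$. Equation
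(\ref{der}) has been written as the divergence of a flow plus an error
$e_tP_t$. The function $e_t$ and the total rate of the flow relative to $P_t$
are bounded, by numbers depending on $N$. The errors from Steps 1 and 3 are
exponentially small in $N$, by binomial tail bounds and the exponential moment
of $|\delta|$. The error from Step 6 has total variation at most $CNn^{-3/2}$,
by (\ref{est}). Hence
\[
\int|e_t|\,dP_t\le CN^{-1/2}.
\]

Start from $P_{t_0}$, and kill the process at once if some site is new. Then
perform the moves at their rates until time $1$, and kill at rate $e_t^-$. Let
$\tilde P_t$ be the law of the process restricted to survival until $t$. The
difference $P_t-\tilde P_t$ solves the forward equation of the killed process,
with a nonnegative initial value and the nonnegative source $e_t^+P_t$. By
Duhamel's formula,
\begin{equation}\label{dom}
\tilde P_t\le P_t .
\end{equation}
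In particular, the probability of being killed is $O(N^{-1/2})$.

On survival, let $Y_i$ and $X_i$ be the initial and final values at site $i$,
and let $R_i$ be the total lift of the bond $(i,i+1)$. Then (\ref{cob}) holds
on the cycle.

\step8 We bound $R_0$ on the event of survival. Index the sites by
$-N/2<i\le N/2$, and let $L\ge1$. We use the exponential supermartingale
inequality: for a counting process with jump times $\tau$ and intensity
$\lambda_t$, and a deterministic function $y\ge0$,
\begin{equation}\label{mart}
\EXP\exp\Big\{\sum_\tau y(\tau)-\int(e^{y(t)}-1)\lambda_t\,dt\Big\}\le1 .
\end{equation}
With $y=1$, it shows that the number of jumps exceeds $2\int\lambda_t\,dt+L$
with probability at most $e^{-L}$.

\smallskip
\emph{Moves based at distant sites.} Given the positions of the coins among
the other sites, the swaps and conversions of level $m$ based at $i$ have
total flow at most $Ce^{-cm}$. This is because $w_m\le\bar\pi_{m/2}$, and for
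$x^*\le\eta m/2$ the functions $\pi_{m/2}$ and $\nabla\pi_{m/2}$ vanish
outside a binomial large deviation event. Such a move lifts the bond $(0,1)$
only if fewer than $m$ coins lie between $i$ and this bond. By (\ref{dom}),
the expected number of moves based at $i$ which lift it is at most
\[
\sum_mCe^{-cm}\,\PROB\{{\rm binomial}((|i|-1)^+,p)<m\}\le Ce^{-c|i|}.
\]
So, outside an event of probability $Ce^{-cL}$, no move based at a site
$|i|>L$ contributes to $R_0$.

\smallskip
\emph{Conversions based at $|i|\le L$.} A site changes from old to coin at
most once, and then its old value is $Y_i$. It changes from coin to new at
most once, and then its new value is $X_i$. These moves contribute at most
$\sum_{|i|\le L}(|X_i|+|Y_i|+20)$. By (\ref{dom}) and Chernoff's bound, this
exceeds $CL$ with probability at most $Ce^{-L}$.

\smallskip
\emph{Swaps based at $|i|\le L$.} Suppose that $d$ coins lie between $i$ and
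the bond, on the side of $i$. Only levels $m>d$ can lift the bond. At such a
level, at most $d$ of the replacements in $(*)$ cross it. By (W1), the total
rate of lifting is at most
\[
\chi_t\sum_{m>d}\frac{2d}{\eta m}\le C\chi_t .
\]
Let $\tau_i$ be the time at which $i$ becomes new, or $1$ if it never does.
The integrated intensity of all these swaps is at most
$C\sum_{|i|\le L}(1+\log(1/\tau_i))$.

By (W2) and (W3), $\sum_m\|w_{x,m}\|_\infty\le C$. Together with (\ref{gam}),
this shows that a coin becomes new at a rate bounded by a constant. Apply
(\ref{mart}) with $y(t)=\frac12\log(1/t)$ to get
\[
\EXP\exp\Big\{\frac12\sum_{|i|\le L}\log\frac1{\tau_i}\Big\}\le e^{CL}.
\]
Thus the integrated intensity, and then also the number of these swaps,
exceeds $CL$ with probability at most $Ce^{-L}$.

\smallskip
\emph{The swaps of Step 6.} At level $m$, at most $Cm$ of the terms $A_{j,m}$
and $B_{j,m}$ involve the bond. Each term realized by swaps has rate at most
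an average of variables $C\Delta_m(H_K)^3$, where $H_K$ is
binomial$(m-1,1/2)$ under $P_t$. For $r\ge1$, Hoeffding's inequality bounds
the $L^r$ norm of such a variable by $C\min\{1,(r/m)^{3/2}\}$. By (\ref{dom})
and Minkowski's inequality, the integrated intensity has $L^r$ norm at most
\[
C\sum_mm\,\min\{1,(r/m)^{3/2}\}\le Cr ,
\]
the sum being over powers of two. So the integrated intensity has an
exponential tail, and by (\ref{mart}) so has the number of these swaps.

\smallskip
For $k=3$ there are no other moves, and we have proved
$\PROB\{R_0>q,\ \mbox{survival}\}\le Ce^{-cq}$.

\smallskip
\emph{Long jumps, for $k=2$.} By (\ref{est}) and the definition of $a'_m$, we
have $\|B_{j,m}\|_2\le Cm^{-3/2}$, conditionally on positions and offsets. The
lift of a long jump is at most $|H-m/2|+|H'-m/2|$. Therefore the expected sum
of $\min(\mbox{lift of }(0,1),\,q)$ over all long jumps is at most
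\[
C\sum_mm\cdot m^{-3/2}\min(\sqrt m,q)\le C\log q\qquad(q\ge2),
\]
by (\ref{dom}) and the Cauchy--Schwarz inequality. Since $\min(\cdot,q)$ is
subadditive, $\EXP\{\min(R_0,q);\ \mbox{survival}\}\le C\log q$.

\step9 We let $N\to\infty$. Conditionally on survival, the sequence
$(X_i,Y_i,R_i)$ is invariant under rotations of the cycle. The laws of
$\{X_i\}$ and $\{Y_i\}$ are within $o(1)$ in total variation of
$(\mu+\delta)^{\otimes N}$ and $\mu^{\otimes N}$. By Step 8, $R_0$ is tight.
Extend the sequences periodically and take a subsequential limit of the finite
dimensional distributions. The limit is stationary, has the required i.i.d.\
marginals, and satisfies (\ref{cob}) and (\ref{tails}). Hence
$\mu+\delta\sim_k\mu$.
\done

\rem1 The exponential tail in Theorem~\ref{thm2}(a) is of the best possible
type. If $Q^0$ is integrable, then stationarity and $\EXP(X_0-Y_0)=0$ imply
that the stationary queue loses no capacity. So $S_n-S'_n$ is a difference of
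two copies of $Q^0$. If $Q^0$ had all exponential moments, H\"older's
inequality and $n\to\infty$ would give $\mu$ and $\nu$ the same moment
generating function near zero, and so $\mu=\nu$.

\rem2 The lower bounds cover every joining, and therefore every causal one.
The joinings used for the upper bounds may look into the future. We do not
determine the best constant in Theorem~\ref{thm1}(ii), and we do not know
whether regularity can be dropped from Theorem~\ref{thm1}(iii) and
Theorem~\ref{thm2}.

\end{document}
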